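# An Approximation Scheme for Joint Path, Speed and Gear Planning of Trucks with Inertia and Tabulated Acceleration Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a truck that must cross a road network by a deadline with minimum emission. Its speed changes continuously under acceleration limits that are tabulated by road, gear and speed range. It may shift gears instantaneously anywhere at a cost, and its emission rate may jump between entries of the table. We give a deterministic algorithm whose plan satisfies every speed and acceleration constraint *exactly*, emits at most $1+\varepsilon$ times the optimum, and takes at most $1+\varepsilon$ times the deadline. It also handles any fixed number of fuel and pollutant budgets. Routes are walks of at most $H$ road segments, and the emission being minimized is assumed to have positive rates. The running time is polynomial in the binary input size, $H$, $1/\varepsilon$, a bound $L$ on the variation of the rates within a table entry, and $1/\rho$, where $\rho$ bounds from below the relative width of the acceleration ranges. No safety margin or controllability is assumed. The key fact is that the speeds reachable within given rounded budgets form only polynomially many intervals, so they never have to be rounded. Unless P = NP, the deadline cannot be made exact, the dependence on $1/\varepsilon$ and $1/\rho$ cannot be made polylogarithmic, and walks cannot be replaced by simple paths.

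**Index Terms**—Timely transportation, eco-routing, gear shifting, hybrid systems, approximation scheme

## I. INTRODUCTION

Gear changes and adaptive fuel injection make a truck's emission rate a discontinuous function of its speed. Su *et al.* [1] showed that this changes how a truck should be driven under a deadline. They proved that two speeds per road segment suffice, and they gave a dual-based routing heuristic with a posterior error bound.

Their model makes three simplifications. Speed changes are instantaneous and free, the gear is a prescribed function of speed, and only one pollutant is counted. They name joint optimization of the gear strategy, and joint treatment of fuel and emission, as future work. These issues are linked: a loaded truck may be able to climb a hill in a clean gear only if it gathered enough speed on earlier segments.

Once speed is a state, the usual approach is dynamic programming on a grid of speeds. With discontinuous rates, the loss from such a grid need not vanish as the grid is refined.

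**Example 1.** Let $x=r^2/2$, where $r$ is the speed. A truck starts at $x=1$ and crosses two unit-length segments with acceleration ranges $[0,a_1]$ and $[0,a_2]$. It then meets a long climb on which it cannot accelerate and whose clean gear requires $x\ge1+a_1+a_2$. Rounding the intermediate state down by any amount forces the dirty gear for the whole climb. So does reserving any margin in the acceleration limits. The emission can grow by an arbitrary factor.

On a network, critical intermediate states such as $1+a_1$ depend on the route, and there can be exponentially many of them. We show that they can nevertheless be handled exactly. Our **contributions** are as follows.

▷ We give an approximation scheme for joint path, speed and gear planning in the model of Sec. III (Theorem 2 and Corollary 1). It relaxes only the budgets, including the deadline, and runs in time polynomial in the input size, $H$, $L$, $1/\rho$ and $1/\varepsilon$. Road lengths and speed ranges enter only through their bit lengths. To our knowledge, no worst-case guarantee was known for this problem.

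▷ We find a replacement for the two-speed rule of [1]. A good plan may need exponentially many speed changes on one segment. With $k$ criteria, all but $2k+4$ of its pieces can be taken to run between adjacent speed breakpoints, and these can be compressed (Lemmas 2 and 3).

▷ We prove that every reachable state lies in a reachable interval whose length is proportional to its distance from the nearest breakpoint (Lemma 4). This makes exact computation possible.

▷ We show that the deadline relaxation, the dependence on $\rho$ and the use of walks are all necessary unless P = NP (Theorem 1).

## II. RELATED WORK

**Routing without inertia.** Restricted shortest path has classical approximation schemes [3], [4] and a recent near-linear bicriteria scheme [5]. Deng *et al.* [2] give an FPTAS for path and speed planning with convex fuel rates, and [1] treats discontinuous rates. In these models the speed on one segment does not constrain the speed on the next. We use the budget rounding of [3], [4].

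**Planning with inertia.** Look-ahead control [6] optimizes speed and gear on a given road by gridded dynamic programming. Ardizzoni *et al.* [7] study minimum-time routing under acceleration limits, prove it NP-hard, and give an approximation algorithm. They consider neither emission nor gears. Theorem 1(i) is a version of their hardness result for our model. The kinodynamic schemes of Donald *et al.* [8] apply in higher dimension, but they compete only with trajectories that keep a safety margin.

**Hybrid systems and counters.** The closest work on a single segment is by Mousa *et al.* [9]. They give an FPTAS for one-dimensional multi-mode systems with switching costs, one objective, and one safe interval shared by all modes. Their schedules consist mostly of boundary-to-boundary moves, and Lemma 2 is in the same spirit. We allow a separate interval for each mode, several budgets, and a network.

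Reachability is PSPACE-complete for bounded one-counter automata [10]. It becomes polynomial when each update may be scaled down arbitrarily, because the reachable sets are then unions of few intervals [11]. Subset sum likewise becomes easier when the summands range over wide intervals [12]. Lemma 4 is related to both results, but it needs only a small relative freedom in each move. The rule of keeping the two extreme members of each group in Lemma 3 comes from Kellerer *et al.* [13].

| Work | Path | Inertia | Gear choice | Cost model | Guarantee |
|---|---|---|---|---|---|
| [3]–[5] | ✓ | ✗ | ✗ | Constant | Approximation scheme |
| [2] | ✓ | ✗ | ✗ | Convex | FPTAS |
| [1] | ✓ | ✗ | ✗ | Discontinuous | Posterior bound |
| [6] | ✗ | ✓ | ✓ | Nonlinear | Numerical |
| [7] | ✓ | ✓ | ✗ | Time only | Approximation |
| This work | ✓ | ✓ | ✓ | Discontinuous | $1+\varepsilon$ in each budget |

TABLE I: Comparison with earlier work.

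## III. MODEL AND PROBLEM FORMULATION

The network is a directed multigraph $G=(V,E)$ in which edge $e$ has length $D^e>0$. We use distance $s$ as the independent variable and $x=r^2/2$ as the state, so that $dx/ds$ is the acceleration. There is a fixed number $k\ge2$ of criteria. Criterion 1 is time and criterion 2 is emission.

### A. Modes and Emission Rate Functions

Each edge has a finite table of *modes*. A mode $m$ consists of:

- a gear $j_m$;
- a closed *window* $I_m\subset(0,\infty)$ of allowed states;
- a range $A_m=[a_m^-,a_m^+]$ of allowed accelerations;
- rates $g_{m,c}(x,a)\ge0$ per unit distance for $c=1,\dots,k$, with $g_{m,1}=1/\sqrt{2x}$.

Windows encode speed limits, engine speed limits and injection switching speeds. Acceleration ranges encode engine and brake limits, net of grade and resistance. Modes may overlap, and the rates of different modes are unrelated. We do not require $0\in A_m$, so the truck may be unable to hold its speed.

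Write $\alpha_m=\max\{|a_m^-|,|a_m^+|\}$. We make three assumptions.

- **(A1) Relative width.** For some $\rho\in(0,1]$, every mode satisfies $a_m^+-a_m^-\ge\rho\,\alpha_m$. A mode with $0\in A_m$ satisfies this with $\rho=1$.

- **(A2) Regularity within a mode.** Each rate $g=g_{m,c}$ is either identically zero, or positive with
$$|\ln g(x,a)-\ln g(x',a')|\le L\left(|\ln x-\ln x'|+\frac{|a-a'|}{\alpha_m}\right).$$
The last term is omitted if $\alpha_m=0$. Rates can be evaluated to a given relative accuracy in polynomial time.

- **(A3) Shift costs.** Shifting from gear $j$ to gear $j'$ costs $\sigma_c(j,j')\ge0$ in criterion $c$. These costs satisfy $\sigma_c(j,j)=0$ and the triangle inequality.

All numerical data are rationals written in binary. We take $L$ and $1/\rho$ to be positive integers.

### B. Plans and Total Cost

We are given an origin $o$, a destination $d\ne o$, an initial state $x_o>0$, an initial gear $j_o$, a closed terminal interval $I_d$, and a bound $H$.

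A *plan* consists of a walk from $o$ to $d$ with at most $H$ edges, together with a division of each traversed edge into finitely many *legs* of nonnegative length. Each leg uses one mode $m$ of its edge and a constant acceleration in $A_m$, and it keeps $x\in I_m$ throughout. The state is continuous, starts at $x_o$, and ends in $I_d$. The number of legs is not restricted.

The cost $C_c$ of a plan is the integral of its $c$-th rate plus its shift costs, starting from gear $j_o$. Taking $H=|V|-1$ admits every simple path.

### C. Problem Formulation

For a deadline $T>0$, the emission minimization problem is
$$\mathrm{OPT}(T)=\inf\{C_2(\pi):\ \pi\text{ is a plan and }C_1(\pi)\le T\}.\tag{1}$$
More generally, given budgets $B_1,\dots,B_k>0$, we seek a plan with $C_c\le B_c$ for all $c$. The next theorem shows what an efficient algorithm has to concede.

**Theorem 1.** *The following problems are NP-hard, even with one gear and $L=1$.*

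1. *Deciding whether some plan has $C_1\le T$, on acyclic graphs with $\rho=1$. The same holds for $C_2\le B_2$. Both remain hard when a relative error $\varepsilon$ is allowed and $1/\varepsilon$ is given in binary.*
2. *Deciding whether any plan exists, on acyclic graphs, when $1/\rho$ is given in binary.*
3. *Deciding whether any plan follows a simple path, with $\rho=1$.*

*Proof.* See Appendix VIII-A, where the three parts are labelled (i)–(iii). □

From now on, "polynomial" means polynomial in the input size, $H$, $L$, $1/\rho$ and $1/\varepsilon$, with $k$ fixed.

## IV. SPEED AND GEAR PLANNING

Even on one edge, a plan may be too long to list. Suppose the only modes have window $[1,1+\Delta]$ and ranges $[1,2]$ and $[-2,-1]$. Then every plan needs at least $D^e/\Delta$ legs. We deal with this as follows.

- Lemma 1 subdivides the modes so that rates are nearly constant. This does not change the set of feasible motions.
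- Lemma 2 shows that only $2k+4$ legs per edge need be irregular.
- Lemma 3 replaces the regular legs by entries of a polynomial-size catalog.

Fix $\varepsilon\in(0,1]$ and put
$$\eta=1/\lceil 8/\varepsilon\rceil,\qquad K=12L/\eta,\qquad\theta=\rho/K.$$

Let $x_{\min}$ and $x_{\max}$ be the least and greatest numbers among $x_o$ and all window endpoints. The set $\mathcal S$ of *breakpoints* consists of $x_o$, all window endpoints, and all numbers $x_{\min}(1+1/K)^i\le x_{\max}$ for integers $i\ge0$. A *cell* is the closed interval between two adjacent breakpoints.

Split each nondegenerate window into cells, and each nondegenerate acceleration range into $K$ equal parts. We call the resulting modes *fine*. The window of a fine mode is either a cell or a single breakpoint.

**Lemma 1.** *There are polynomially many fine modes, and they satisfy (A1) with $\theta$ in place of $\rho$. In polynomial time one can compute rationals $p_{m,c}$ such that $g_{m,c}\le p_{m,c}\le(1+\eta)g_{m,c}$ throughout each fine mode.*

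*Proof.* The geometric grid has $O(1+K\log(x_{\max}/x_{\min}))$ points. Splitting a range divides its width by $K$ and does not increase $\alpha_m$.

For a zero rate take $p_{m,c}=0$. For a positive rate, (A2) shows that $\ln g$ varies by at most $3L/K=\eta/4$ on a fine mode. If $g_0$ is its value at a corner, any rational in
$$[e^{\eta/4}g_0,\ (1+\eta)e^{-\eta/4}g_0]$$
will do. The endpoints of this interval have ratio at least $e^{\eta/4}$, so an approximate evaluation of $g_0$ finds one. □

Every plan can be written in fine modes by cutting its legs at breakpoints. Its *price* is its cost with each $g_{m,c}$ replaced by $p_{m,c}$. In every criterion,
$$\text{cost}\le\text{price}\le(1+\eta)\,\text{cost}.\tag{2}$$

Call a leg a *step* if it takes the state from one end of a cell to the other.

**Lemma 2.** *Every plan in fine modes can be changed so that, on each traversed edge, all but at most $2k+4$ legs are steps. The change preserves the walk and the states at its nodes, and it raises no price.*

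*Proof.* See Appendix VIII-B. □

A *chain* is a nonempty sequence of consecutive steps on one edge. Its *type* records its initial and final breakpoints and its first and last gears. Its price includes its internal shifts.

A *template* is a chain in which every step remains drivable when its length is multiplied by any factor in $[1,1+\theta]$. If its length is $\Lambda$, we say that it *covers* every $\ell\in[\Lambda,(1+\theta)\Lambda]$. Its *tariff* $P_c$ is its price when all step lengths are multiplied by $1+\theta$. Multiplying them by $\ell/\Lambda$ instead gives a chain of the same type, of length exactly $\ell$, and of price at most $P_c$.

**Lemma 3.** *For each edge $e$, one can build in polynomial time a catalog of templates with the following property. For every chain of length $\ell\le D^e$, some catalog template of the same type covers $\ell$ and has tariff at most $(1+\eta)^2$ times the chain's price in every criterion. Each template is stored as a single step or as a concatenation of two previously stored templates.*

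*Proof.* See Appendix VIII-C. □

**The linear program for one edge.** A *word* is a sequence of $n\le4k+9$ parts. Each part is either a catalog template or a fine mode, and in the latter case we call it a *free leg*. Let part $i$ have length $\ell_i$ and run from state $x_{i-1}$ to state $x_i$. The constraints are
$$\ell_i\ge0,\qquad\sum_i\ell_i=D^e,\tag{3a}$$
$$x_{i-1},x_i\in I_m,\qquad a_m^-\ell_i\le x_i-x_{i-1}\le a_m^+\ell_i\tag{3b}$$
for each free leg in mode $m$, and
$$x_{i-1}=b,\qquad x_i=b',\qquad\Lambda\le\ell_i\le(1+\theta)\Lambda\tag{3c}$$
for each template of length $\Lambda$ that runs from $b$ to $b'$.

Given the gear in which the edge is entered, define the *charge* of a solution in criterion $c$ as
$$Q_c=\sum_{\text{free legs}}p_{m,c}\ell_i+\sum_{\text{templates}}P_c+\sum_{\text{shifts into parts}}\sigma_c.\tag{4}$$
Both (3) and (4) are linear in the variables. Every solution describes an exactly feasible traversal whose price is at most its charge.

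## V. AN INTERVAL ALGORITHM WITH PERFORMANCE GUARANTEE

### A. Reachable Sets

We count criterion $c$ in units of $u_c=\eta B_c/H$, and we allow
$$Y=\lfloor(1+\eta)^3H/\eta\rfloor+H$$
units in total. A *label* is a tuple $(t,v,j,y)$, where $0\le t\le H$, $v\in V$, $j$ is a gear, and $y\in\{0,\dots,Y\}^k$.

Let $R(t,v,j,y)$ be the set of final states that can be obtained in the following way. Start from $(o,x_o,j_o)$ and traverse $t$ edges, each by a word and a solution of (3), with matching states at the nodes. End at $v$ in gear $j$. Allot to each traversal a nonnegative integer number of units of each criterion that covers its charge, so that the allotments sum to $y$.

These sets satisfy an exact recurrence. Take an interval $J\subseteq R(t,v,j,y)$, an edge from $v$ to $v'$, a word for that edge ending in gear $j'$, and a vector $y'\ge y$. Add to (3) the constraints
$$x_0\in J,\qquad Q_c\le(y'_c-y_c)u_c\quad(c=1,\dots,k).\tag{5}$$
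If $J$ is closed, the feasible values of $x_n$ form a closed interval or the empty set, and two linear programs compute it. The set $R(t+1,v',j',y')$ is the union of these intervals as $J$ ranges over connected components and the other choices range freely. By induction, every reachable set is a finite union of closed intervals.

The recurrence could multiply the number of intervals at every edge. The next two lemmas show that this number stays polynomial once overlapping intervals are merged.

**Lemma 4.** *Let $z\in R(t,v,j,y)$, and let $\delta$ be the distance from $z$ to $\mathcal S$. Then $R(t,v,j,y)$ contains an interval of length at least $\theta\delta/3$ that contains $z$.*

*Proof.* Assume $\delta>0$, and let $I$ be the cell whose interior contains $z$. Then $[z-\delta,z+\delta]\subseteq I$.

Take a motion $x(s)$, $0\le s\le s_1$, that witnesses $z$. Let $a^\pm(s)$ and $\alpha(s)$ refer to the fine mode in use at position $s$. Since $x(0)\in\mathcal S$ and $|dx/ds|\le\alpha(s)$, we have $\int_0^{s_1}\alpha\,ds\ge\delta$. Choose $s_0$ with
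$$\int_{s_0}^{s_1}\alpha(s)\,ds=\delta/3.$$
Then $|x(s)-z|\le\delta/3$ on $[s_0,s_1]$. Every leg that ends in this stretch therefore ends in the interior of $I$. Such a leg has window $I$. It is also a free leg, because a step ends at a breakpoint.

For $\tau\in[0,1]$, replace the acceleration $a(s)$ on this stretch by
$$(1-\tau)a(s)+\tau a^+(s)\qquad\text{or by}\qquad(1-\tau)a(s)+\tau a^-(s).$$
The state changes by at most $\int_{s_0}^{s_1}(a^+-a^-)\,ds\le2\delta/3$, so it remains in $I$.

Each affected leg still has both ends in $I$, and its average acceleration is still in its range. Hence (3b) continues to hold, including for a leg that straddles $s_0$. The words, lengths, templates and charges are unchanged, so each new final state belongs to the same reachable set.

The two families of final states together form an interval that contains $z$. Its length is
$$\int_{s_0}^{s_1}(a^+-a^-)\,ds\ge\theta\int_{s_0}^{s_1}\alpha\,ds=\theta\delta/3.\qquad\square$$

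The interval may lie entirely on one side of $z$. For this reason the lemma also covers plans driven at full throttle, as in Example 1.

**Lemma 5.** *Every reachable set has polynomially many components, and their endpoints are rationals of polynomial bit length.*

*Proof.* See Appendix VIII-D. □

### B. Our Algorithm

**Algorithm 1** Interval propagation

```
1: Build the fine modes and the catalog of every edge
2: Set R(0, o, j_o, 0) = {x_o}; all other sets start empty
3: for t = 0, ..., H-1 do
4:    for each label (t, v, j, y) and each component J of its set do
5:       for each edge (v, v'), each word for it, and each y' >= y do
6:          Compute the range of x_n subject to (3) and (5)
7:          Add it to R(t+1, v', j', y'), where j' is the word's last gear
8:    Merge intersecting intervals in every set of layer t+1
9: if some R(t, d, j, y) meets I_d then trace back a plan and return it
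10: else report failure
```

**Theorem 2.** *Fix $k$ and assume (A1)–(A3). If Algorithm 1 returns a plan, that plan satisfies all constraints of Sec. III-B exactly and has $C_c\le(1+\varepsilon)B_c$ for every $c$. If it reports failure, no plan has $C_c\le B_c$ for every $c$. The running time is polynomial in the input size, $H$, $L$, $1/\rho$ and $1/\varepsilon$. The plan is returned in compressed form, as free legs and scaled templates.*

*Proof.* A returned plan is a sequence of solutions of (3) with matching states, and it ends in $I_d$. It is therefore exactly feasible. Its cost in criterion $c$ is at most its total charge, which is at most
$$Yu_c\le\big((1+\eta)^3+\eta\big)B_c\le(1+8\eta)B_c\le(1+\varepsilon)B_c.$$

Conversely, suppose some plan meets all budgets. By (2) and Lemma 2, there is a plan of price at most $(1+\eta)B_c$ in which each traversed edge has at most $2k+4$ legs that are not steps. The remaining legs on that edge form at most $2k+5$ chains.

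Replace each chain by the template from Lemma 3, scaled to the chain's length. This preserves the chain's end states, end gears and length. Each traversal thus becomes a solution of (3) for a word with at most $4k+9$ parts, and the total charge is at most $(1+\eta)^3B_c$.

Rounding each traversal's charge up to whole units adds at most $H$ units. The total is then at most $Y$, so the final state lies in a set examined in Line 9. The algorithm does not report failure. The running time is bounded below. □

**Time Complexity.** Let $M$ bound the number of fine modes and templates on an edge, let $Z$ bound the number of components in Lemma 5, and let $N_g$ be the number of gears. Algorithm 1 solves
$$O\big(H\,|E|\,N_g\,(Y+1)^{2k}\,Z\,M^{4k+9}\big)$$
linear programs, each with $O(k)$ variables and polynomial bit length. Here $Y=O(H/\varepsilon)$, and $M$ and $Z$ are polynomial by Lemmas 1, 3 and 5.

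To trace back, start from an endpoint $z$ of a component of the intersection in Line 9. Find an interval from Line 6 that contains $z$, fix $x_n=z$, take a vertex of the resulting polytope, and continue from its $x_0$. The coordinates of this vertex are affine in $z$ and one endpoint of $J$, with coefficients of polynomial bit length. Bit lengths therefore grow by only a polynomial amount per edge.

**Corollary 1.** *Assume (A1)–(A3), $k=2$, positive emission rates, and $\mathrm{OPT}(T)<\infty$. Within the time bound of Theorem 2, one can compute a plan with*
$$C_1\le(1+\varepsilon)T\qquad\text{and}\qquad C_2\le(1+\varepsilon)\,\mathrm{OPT}(T).$$

*Proof.* See Appendix VIII-E. □

If lateness is unacceptable, apply Corollary 1 with deadline $T/(1+\varepsilon)$, provided that this deadline is feasible. The plan then arrives by $T$ and emits at most $(1+\varepsilon)\mathrm{OPT}(T/(1+\varepsilon))$.

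## VI. SCOPE OF THE GUARANTEE

Theorem 2 is a worst-case complexity result. Its polynomial has high degree, and we report no simulations.

Exactness refers to the given table of acceleration limits. If the true limits vary continuously with speed, one can tabulate them conservatively. The output is then drivable by the true truck, but it is compared only with plans that respect the table.

A shift may carry time and emission penalties. We do not model a coasting phase during a shift or a minimum time between shifts.

## VII. CONCLUSION

With tabulated acceleration limits and (A1)–(A3), path, speed and gear can be optimized together to any accuracy, despite inertia and discontinuous emission rates. The freedom to vary acceleration slightly limits the number of intervals in each reachable set, so only the budgets have to be rounded. By Theorem 1, both this freedom and the deadline relaxation are needed unless P = NP. It remains open whether the same margin-free guarantee holds for continuously varying limits or with minimum dwell times.

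## REFERENCES

[1] J. Su, R. Zhou, Q. Liu, W. Xu, M. Chen, and H. Zeng, "Minimizing emission for timely heavy-duty truck transportation," *IEEE Trans. Intell. Transp. Syst.*, 2024.

[2] L. Deng, M. H. Hajiesmaili, M. Chen, and H. Zeng, "Energy-efficient timely transportation of long-haul heavy-duty trucks," *IEEE Trans. Intell. Transp. Syst.*, vol. 19, no. 7, 2018.

[3] R. Hassin, "Approximation schemes for the restricted shortest path problem," *Math. Oper. Res.*, vol. 17, no. 1, 1992.

[4] D. Lorenz and D. Raz, "A simple efficient approximation scheme for the restricted shortest path problem," *Oper. Res. Lett.*, vol. 28, no. 5, 2001.

[5] V. Ashvinkumar, "A deterministic near-linear time approximation algorithm for restricted shortest paths in directed graphs," arXiv:2610.18337, 2026.

[6] E. Hellström, M. Ivarsson, J. Åslund, and L. Nielsen, "Look-ahead control for heavy trucks to minimize trip time and fuel consumption," *Control Eng. Pract.*, vol. 17, no. 2, 2009.

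[7] S. Ardizzoni, L. Consolini, M. Laurini, and M. Locatelli, "Shortest path with acceleration constraints: Complexity and approximation algorithms," *Comput. Optim. Appl.*, vol. 83, 2022.

[8] B. Donald, P. Xavier, J. Canny, and J. Reif, "Kinodynamic motion planning," *J. ACM*, vol. 40, no. 5, 1993.

[9] M. A. A. Mousa, S. Schewe, and D. Wojtczak, "Optimal control for multi-mode systems with discrete costs," in *Proc. FORMATS*, 2017.

[10] J. Fearnley and M. Jurdziński, "Reachability in two-clock timed automata is PSPACE-complete," *Inf. Comput.*, vol. 243, 2015.

[11] M. Blondin, T. Leys, F. Mazowiecki, P. Offtermatt, and G. A. Pérez, "Continuous one-counter automata," in *Proc. LICS*, 2021.

[12] R. Diao, Y.-F. Liu, and Y.-H. Dai, "A new fully polynomial time approximation scheme for the interval subset sum problem," *J. Global Optim.*, vol. 68, 2017.

[13] H. Kellerer, R. Mansini, U. Pferschy, and M. G. Speranza, "An efficient fully polynomial approximation scheme for the subset-sum problem," *J. Comput. Syst. Sci.*, vol. 66, no. 2, 2003.

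[14] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

## VIII. APPENDIX

### A. Proof of Theorem 1

We reduce from Partition and from directed Hamiltonian path, both NP-complete [14]. Each edge has one mode, with emission rate 1 per unit distance.

For Partition, let the positive integers $w_1,\dots,w_n$ sum to $2W$. Use $n$ stages in series, each with two parallel edges. A route is identified with the set $X$ of stages in which it takes the second edge.

*(i)* Put $T=n+W$ and $\xi=1/(4WT)$. Let $x_o=1/2$ and $I_d=[1/2+\xi W,\,1]$, and let all windows be $[1/4,1]$. In stage $i$:

- the first edge has length 1 and range $[-1,0]$;
- the second edge has length $1+w_i$ and range $[-1,\ \xi w_i/(1+w_i)]$.

Route $X$ has length $n+w(X)$ and can raise the state by at most $\xi w(X)$. Every plan therefore has $w(X)\ge W$.

If $w(X)=W$, full throttle is feasible and keeps the speed at least 1. Both time and emission are then at most $T$.

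If $w(X)\ge W+1$, the emission is at least $T+1$. The speed never exceeds $\sqrt{1+4\xi W}\le1+1/(2T)$, so the time is at least
$$\frac{T+1}{1+1/(2T)}=T\left(1+\frac1{2T+1}\right).$$
Testing either budget, exactly or with $\varepsilon=1/(2T+2)$, decides Partition.

*(ii)* Give all edges length 1 and window $[1,1+2W]$. Put $x_o=1$, $I_d=\{1+W\}$ and $\rho=1/(W+2)$. The two ranges in stage $i$ are $\{0\}$ and $[(1-\rho)w_i,\,w_i]$. Route $X$ admits a plan if and only if
$$(1-\rho)w(X)\le W\le w(X).$$
Since $(1-\rho)(W+1)>W$, this is equivalent to $w(X)=W$.

*(iii)* Take a digraph with $n$ nodes. Give every edge length 1, window $[1,n]$ and range $[0,1]$. Put $x_o=1$, $I_d=\{n\}$ and $H=n-1$. A simple path admits a plan exactly when it has $n-1$ edges. □

### B. Proof of Lemma 2

By (A3), deleting legs from a plan never increases its total shift cost. Delete all legs of length zero, and consider one traversal of an edge.

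Call a feasible traversal a *candidate* if:

- it uses a subsequence of the original legs, with the same modes and accelerations but arbitrary positive lengths;
- it has the same entry state, exit state and total length;
- it has the same $k$ sums $\sum_i p_{m_i,c}\ell_i$.

Choose a candidate with the fewest legs, say $n$. Among those, choose one with the most interior junctions whose states lie in $\mathcal S$. Cut it into *blocks* at these junctions. Call a block *moving* if it contains a leg with nonzero acceleration, and let $n_0$ be the number of moving blocks.

We claim that $n\le n_0+k+1$. Otherwise, the $n_0+k+1$ homogeneous equations
$$\sum_ih_i=0,\qquad\sum_ip_{m_i,c}h_i=0\ \ (c=1,\dots,k),\qquad\sum_{i\in F}a_ih_i=0\ \ (F\text{ a moving block})$$
have a solution $h\ne0$. The first equation forces some $h_i<0$.

Replace each $\ell_i$ by $\ell_i+\tau h_i$, and increase $\tau$ from zero. The total length, the $k$ sums and the states at the ends of all blocks stay fixed. Stop when a length first becomes zero or a further junction first reaches $\mathcal S$.

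Up to and including that moment, each moving junction stays in the cell whose interior originally contained it. Every leg therefore keeps both ends in its window. Since $x$ is affine along a leg, the traversal remains feasible.

At the stopping point we have a candidate with fewer legs, or one with $n$ legs and more junctions in $\mathcal S$. Either contradicts our choice, which proves the claim.

Define the *excess* of a block as its number of legs, minus one if the block is moving. The excesses sum to $n-n_0\le k+1$. A block of positive excess has at most twice as many legs as its excess, so these blocks contain at most $2k+2$ legs in total.

A block of zero excess is a single leg with nonzero acceleration. Unless it is the first or last block, it joins two distinct breakpoints of one cell, so it is a step. Hence at most $2k+4$ legs are not steps.

Apply this change to every traversal. The new gear sequence is a subsequence of the old one, so no price increases. □

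### C. Proof of Lemma 3

If no step is possible, the empty catalog suffices. Otherwise, let $\lambda_0$ be the least cell height divided by the greatest $\alpha_m$. Every step has length at least $\lambda_0$. A chain on $e$ therefore has at most $2^q$ steps, where
$$q=\max\{1,\lceil\log_2(D^e/\lambda_0)\rceil\}$$
is polynomial. Put $\eta'=\eta/(2q)$.

We build levels $0,\dots,q$, always discarding templates longer than $D^e$. Level $i$ will have the following property.

(∗) Every chain with at most $2^i$ steps and length $\ell\le D^e$ has a level-$i$ template of the same type that covers $\ell$, with tariff at most $(1+\theta)(1+\eta')^i$ times the chain's price.

*Level 0.* Consider a fine mode with cell height $\Delta$ and $a^+>0$. The possible lengths of its upward step form the interval $[\Delta/a^+,\Delta/a^-]$ if $a^->0$, and $[\Delta/a^+,\infty)$ otherwise. In the bounded case, Lemma 1 shows that the endpoints have ratio at least $1/(1-\theta)\ge1+\theta$.

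Take each $\Lambda=(1+\theta)^i\Delta/a^+\le D^e$, with integer $i\ge0$, for which $(1+\theta)\Lambda$ is still a possible length. In the bounded case, also take $\Lambda=\Delta/((1+\theta)a^-)$. These polynomially many templates cover every possible length up to $D^e$.

A template that covers $\ell$ has $\Lambda\le\ell$, so its tariff is at most $(1+\theta)p_{m,c}\ell$. Downward steps are treated symmetrically. This proves (∗) for level 0.

*From level $i$ to level $i+1$.* Form a list of all level-$i$ templates and all concatenations of two of them whose breakpoints match. Under concatenation, lengths add. Tariffs add as well, together with the cost of the connecting shift.

Group the list by type, by $\lfloor\log_{1+\theta}\Lambda\rfloor$, and by each $\lfloor\log_{1+\eta'}P_c\rfloor$, with a separate class for $P_c=0$. In each group keep one template of least length and one of greatest length.

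A chain with at most $2^i$ steps is already covered by a template on the list. Split any other chain with at most $2^{i+1}$ steps into two chains with at most $2^i$ steps each. By (∗), the concatenation of their templates covers the total length $\ell$ and obeys the level-$i$ tariff bound.

In either case, let $\Lambda$ be the length of the covering template. The kept templates in its group have lengths satisfying
$$\Lambda_-\le\Lambda\le\Lambda_+<(1+\theta)\Lambda_-.$$
Consequently,
$$[\Lambda,(1+\theta)\Lambda]\subseteq[\Lambda_-,(1+\theta)\Lambda_-]\cup[\Lambda_+,(1+\theta)\Lambda_+].$$
One of the kept templates thus covers $\ell$, and its tariff is larger by a factor of at most $1+\eta'$ in each criterion. This proves (∗) for level $i+1$.

The catalog is level $q$. Its tariff factor is at most $(1+\theta)e^{\eta/2}\le(1+\eta)^2$.

*Size.* Every template has at most $D^e/\lambda_0$ steps. Its length and tariffs are nonnegative integer combinations of polynomially many level-0 numbers and shift costs. They therefore have a common denominator of polynomial bit length, and their positive values lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. For fixed $k$ there are polynomially many groups, so each level is built in polynomial time. □

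### D. Proof of Lemma 5

*Bit lengths.* Every component endpoint in layer $t+1$ is the optimum of a linear program (3), (5). Apart from the endpoints of $J$, the coefficients of that program have polynomial bit length, independently of $t$.

An optimal vertex solves a nonsingular square subsystem. This subsystem contains at most one of the two parallel constraints that express $x_0\in J$. By Cramer's rule, the optimum equals $\kappa_0+\kappa_1z$, where $z$ is an endpoint of $J$ and $\kappa_0,\kappa_1$ have polynomial bit length independently of $t$.

Denominators therefore gain only polynomially many bits per layer. There are $H$ layers, and all states lie in $[x_{\min},x_{\max}]$, so all endpoints have polynomial bit length. In particular, there is a polynomial $\beta$ such that every positive distance between an endpoint and a breakpoint is at least $2^{-\beta}$.

*Number of components.* At most $|\mathcal S|$ components contain a breakpoint. Assign each other component to a nearest breakpoint $b$, and to the side of $b$ on which it lies.

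Consider the components assigned to one side of one breakpoint, and let their distances from it be $\delta_1<\delta_2<\cdots$. Apply Lemma 4 at the near endpoint of the $i$-th component. This shows that the component has length at least $\theta\delta_i/3$, so
$$\delta_{i+1}>(1+\theta/3)\delta_i.$$
Since $2^{-\beta}\le\delta_i\le x_{\max}$, the total number of components is
$$O\!\left(|\mathcal S|\,\frac{\beta+\log(2+x_{\max})}{\theta}\right),$$
which is polynomial. □
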